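# John's Bound in Polynomial Time: Optimal Rounding of Lifted Convex Bodies and Conditioning for General Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give deterministic algorithms that attain the bound in John's theorem. Let a convex body $K\subset\mathbb R^d$ be given by a *lift*, that is, as a projection of the feasible region of a linear or semidefinite program. In polynomial time, with polylogarithmic dependence on $1/\varepsilon$, we find an ellipsoid that approximates $K$ within a factor $(1+\varepsilon)\sqrt d$ if $K$ is centrally symmetric, and $(1+\varepsilon)d$ in general. Both factors are best possible. For symmetric lifted bodies, the best previous guarantee in terms of $d$ was $d^{1-o(1)}$, and no polynomial-time algorithm that uses only a separation oracle can do better.

As applications, we obtain well-conditioned bases of worst-case optimal quality for every norm defined by a semidefinite program. For such norms we also obtain algorithmic versions of the Kadec–Snobar projection theorem and of Barvinok's theorem on polynomial norms.

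When a symmetric body is given only by an oracle, we reach the factor $(1+\varepsilon)\sqrt d$ in deterministic time $2^{O(\sqrt d)}$ for every fixed $\varepsilon$. This is optimal up to the constant in the exponent. The techniques include moment relaxations, determinant maximization, and derandomized squaring.

## 1 Introduction

Replacing a norm by a nearby Euclidean norm is the first step of many algorithms for regression, sampling, and convex optimization. For example, the $\ell_p$ regression algorithms of Clarkson [Cla05] and Dasgupta *et al.* [DDH+09] approximate the body $\{x:\|Ax\|_p\le1\}$ by an ellipsoid. This yields a well-conditioned basis for the range of $A$, whose quality governs the cost of the later steps.

In this paper, we ask how good an ellipsoid can be computed efficiently.

**Definition 1.** Let $K\subset\mathbb R^d$ be a convex body. A *$\kappa$-rounding* of $K$ is a point $c$ and an ellipsoid $\mathcal E$ centered at the origin such that
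$$c+\mathcal E/\kappa\ \subseteq\ K\ \subseteq\ c+\mathcal E .$$

John [Joh48] proved that every convex body has a $d$-rounding, and that every symmetric body has a $\sqrt d$-rounding. The simplex and the cube show that these bounds are tight.

The general algorithms fall well short of them. Given a separation oracle, the shallow-cut ellipsoid method finds a $\sqrt{d(d+1)}$-rounding of a symmetric body and a $(d+1)\sqrt d$-rounding of an arbitrary one [Lov86, GLS88]. Larger test sets save a factor of order $\sqrt{\log d}$ [Koc94], and random sampling gives a factor of about $d$ for arbitrary bodies [KLS97]. Our starting point is the work of Clarkson *et al.* [CDM+13], who speed up the symmetric algorithm at the price of a factor $2d$. They describe finding John's $\sqrt d$-rounding as a hard problem, and they study the tradeoff between running time and conditioning.

John's bound has been attained for particular descriptions of $K$. These include polytopes given by a list of facets or vertices [Kha96, CCLY19] and sections of $\ell_p$ balls [CP15]. For polymatroids it has been attained up to a logarithmic factor [GHIM09].

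Convex sets in optimization, however, are usually described with auxiliary variables. Such variables appear as soon as one takes a Minkowski sum, a convex hull of a union, or a quotient norm. Rounding the higher-dimensional set and projecting gives a factor that grows with the number of variables. There are tractable approximations of the extremal ellipsoids in this setting [ZH18, MH22], but we know of none with John's guarantee.

Our main result is that John's bound can be attained in polynomial time for every body that has a linear or semidefinite description with auxiliary variables (Theorem 1). This holds even though it is coNP-hard to test whether a given ellipsoid contains such a body, or is contained in it [FO85]. The algorithm solves one convex program. Its feasible region lies between two intractable sets: the second moments of distributions on $K$, and the matrices of ellipsoids inscribed in $K$.

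Our main application is to conditioning. For every norm defined by a semidefinite program and every $n\times d$ matrix $A$, we compute a basis of the range of $A$ with condition number $(1+\varepsilon)\sqrt d$ (Theorem 2). For norms invariant under signed permutations, a subgradient oracle suffices to obtain $O(\sqrt d)$ (Corollary 1). With polynomials of degree $2k$ in place of quadratic forms, the factor drops to $O(\sqrt{1+d/k})$ (Theorem 3).

Finally, we return to the oracle model, where a standard argument shows that an $O(\sqrt d)$-rounding needs $2^{\Omega(\sqrt d)}$ calls. The shallow-cut method with larger test sets reaches this factor only in time $2^{\Theta(d)}$. We give an algorithm whose total running time is $2^{O(\sqrt d)}$ and which attains John's constant (Theorem 4). It also gives the optimal tradeoff between time and rounding factor, up to constants, for all running times above $d^{O((\log\log d)^2)}$.

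Section 2 contains preliminaries. Section 3 presents the main result, and Section 4 its applications. Section 5 treats the oracle model, and Section 6 concludes. The longer proofs are in Appendices A through F.

## 2 Preliminaries

Throughout, $d\ge2$, $B$ is the Euclidean unit ball, and "symmetric" means $K=-K$. The support function of $K$ is $h_K(u)=\max_{x\in K}\langle u,x\rangle$. For $\Sigma\succeq0$, the ellipsoid $\Sigma^{1/2}B$ has support function $(u^T\Sigma u)^{1/2}$.

A *separation oracle* decides whether a query $z$ lies in $K$. If it does not, the oracle returns $w\ne0$ with $h_K(w)\le\langle w,z\rangle$. Running time counts oracle calls and arithmetic operations on real numbers, including comparisons and square roots.

**Definition 2 (Lift).** A *lift* of $K$ consists of an affine map $y\mapsto x(y)\in\mathbb R^d$ and an affine map $F$ into the symmetric matrices such that
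$$K=\{x(y):y\in P\},\qquad P=\{y:F(y)\succeq0\}.$$
It has *size* $m$ if the number of variables and the order of $F$ are at most $m$. It has *aspect ratio* $L$ if $P$ lies in the unit ball and contains some ball of radius $1/L$.

Linear programs correspond to diagonal $F$. For a rational polytope, one can pass to the affine hull and rescale, after which $\log L$ is polynomial in the input length. See [BN01] for the calculus of sets that have lifts.

**Moment Functionals.** Let $\mathcal A$ be a finite set of nonconstant monomials in $y_1,\dots,y_\nu$. A *moment functional* on $\mathcal A$ is a linear functional $\Lambda$ on the span of $\{1\}\cup\mathcal A$ with $\Lambda[1]=1$ and $|\Lambda[y^\alpha]|\le1$ for all $y^\alpha\in\mathcal A$. We view it as a point of $[-1,1]^{\mathcal A}$, and we apply it to vectors and matrices entry by entry. Evaluation at a point of $[-1,1]^\nu$ is an example.

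The next lemma is an algorithmic form of the optimality condition of Kiefer and Wolfowitz [KW60]. It is proved by standard methods in Appendix A.

**Lemma 1 (Determinant Maximization).** Let $\mathcal A$ consist of $N$ monomials of degree at most $p$. Let $\mathcal F$ be a closed convex set of moment functionals, given by a separation oracle. Suppose that $\mathcal F$ contains the evaluations at all points of an axis-parallel cube of side $r$ in $[-1,1]^\nu$. Let $M$ be an affine map into the symmetric $D\times D$ matrices that is positive semidefinite on $\mathcal F$ and nonsingular somewhere on $\mathcal F$.

Then, for $\eta\in(0,1]$, in time $\mathrm{poly}(N,D,p,\log\frac{\nu}{r\eta})$ one can find $\Lambda\in\mathcal F$ with $M(\Lambda)\succ0$ and
$$\operatorname{tr}\big(M(\Lambda)^{-1}M(\Lambda')\big)\le(1+\eta)D\qquad\text{for all }\Lambda'\in\mathcal F .$$

**Two Pseudorandom Objects.** Section 5 uses the following standard constructions; see [Vad12].

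**Lemma 2.**

(a) In time $\mathrm{poly}(d)$ one can construct a multiset $G\subseteq\{\pm1\}^d$ whose uniformly random element has unbiased, 4-wise independent coordinates. In particular, $\mathbb E_g\langle g,u\rangle^2=1$ and $\mathbb E_g\langle g,u\rangle^4\le3$ for every unit vector $u$.

(b) For a finite set $V$ and $\gamma\in(0,\frac12]$, in time $\mathrm{poly}(|V|/\gamma)$ one can construct a *$\gamma$-expander* on $V$. This is a regular multigraph of degree $\gamma^{-O(1)}$ whose normalized adjacency matrix has all nontrivial eigenvalues in $[-\gamma,\gamma]$.

If $(v,w)$ is a uniformly random directed edge of a $\gamma$-expander, the eigenvalue bound gives, for every $Y\succeq0$,
$$\Big|\,\mathbb E_{(v,w)}Y_{vw}-\mathbb E_v\mathbb E_wY_{vw}\Big|\le\gamma\,\mathbb E_vY_{vv}.\tag{1}$$

## 3 Main Technical Result: Rounding a Lifted Body

One proof of John's theorem for symmetric $K$ chooses a distribution on $K$ that maximizes $\det S$, where $S=\mathbb E[xx^T]$. It uses two facts:

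- Every point of $K$ can be mixed into the distribution. By optimality, this gives $K\subseteq\sqrt d\,S^{1/2}B$.
- We have $\mathbb E\langle u,x\rangle^2\le h_K(u)^2$ for all $u$. This gives $S^{1/2}B\subseteq K$.

In this section, we construct a tractable set of moment functionals for which both facts remain true.

### 3.1 The Relaxation

Fix a lift of $K$ and write $x=x(y)$. After rotating the $y$ coordinates, we may assume that $x$ is an invertible affine function of $y_1,\dots,y_d$. For $k\ge1$, consider the products $q(x)\ell(y)$ with $\deg q\le2k$ and $\deg\ell\le1$. Their span has a basis of at most $(m+1)\binom{d+2k}{2k}$ monomials in $y$.

Let $v(x)$ be the vector of all monomials in $x$ of degree at most $k$. Define $\mathcal F_k$ to be the set of moment functionals on this span that satisfy
$$\Lambda\big[v(x)v(x)^T\big]\succeq0,\qquad \Lambda\big[F(y)\otimes v(x)v(x)^T\big]\succeq0 .\tag{2}$$
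Gaussian elimination provides a separation oracle for $\mathcal F_k$.

Multiplying constraints by squares is a standard device [Las01, HL06], related to the lift-and-project method [LS91]. Its use here is that one matrix inequality controls all squares at once, against every inequality that is valid for $K$.

**Lemma 3 (Sandwich Lemma).**

(a) $\mathcal F_k$ contains the evaluation at every point of $P$.

(b) Let $\Lambda\in\mathcal F_k$. Then $\Lambda[x]\in K$. Moreover, let $u\ne0$, $t=\langle u,x\rangle$, $a\ge h_K(u)$ and $b\ge h_K(-u)$. For every polynomial $q(x)$ of degree at most $k-1$,
$$\Lambda\big[(a-t)(b+t)\,q^2\big]\ge0 .$$

*Proof.* Part (a) holds because a tensor product of positive semidefinite matrices is positive semidefinite.

For (b), let $f(x)$ have degree at most $k$. By (2), $\Lambda[f^2]\ge0$ and $\Lambda[f^2F(y)]\succeq0$. If $\Lambda[f^2]>0$, then $\Lambda[f^2y]/\Lambda[f^2]\in P$, because $F$ is affine. If $\Lambda[f^2]=0$, then $\Lambda[f^2y]$ is a recession direction of the bounded set $P$, and so it is zero. In both cases,
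$$\Lambda[f^2x]\in\Lambda[f^2]\cdot K .\tag{3}$$
Taking $f=1$ gives $\Lambda[x]\in K$. In general, (3) gives $\Lambda[f^2(a-t)]\ge0$ and $\Lambda[f^2(b+t)]\ge0$. Since $a+b>0$, the claim follows from the identity
$$(a+b)(a-t)(b+t)q^2=(a-t)\big((b+t)q\big)^2+(b+t)\big((a-t)q\big)^2 .\qquad\square$$

For symmetric $K$, we may take $a=b=h_K(u)$ and $q=1$. The lemma then says that
$$\big\{\mathbb E_\mu[xx^T]:\mu\text{ a distribution on }K\big\}\ \subseteq\ \big\{\Lambda[xx^T]:\Lambda\in\mathcal F_1\big\}\ \subseteq\ \big\{S\succeq0:S^{1/2}B\subseteq K\big\}.$$
The lift $P$ need not be symmetric.

### 3.2 The Rounding Algorithm

The algorithm has a parameter $\theta\in[0,1]$, which determines how far the center of the ellipsoid may move from the origin.

> **LiftRound**$(K,\theta,\varepsilon)$:
>
> 1. For $\Lambda\in\mathcal F_1$, write $c=\Lambda[x]$, $S=\Lambda[xx^T]$ and $M(\Lambda)=\begin{pmatrix}1&\sqrt\theta\,c^T\\ \sqrt\theta\,c&S\end{pmatrix}$.
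> 2. Apply Lemma 1 to $\mathcal F_1$ and $M$ with $\eta=\varepsilon/2$. For the resulting $\Lambda$, let $\Sigma=S-\theta cc^T$.
> 3. Return the center $\theta c$ and the ellipsoid $\sqrt{(1+\varepsilon)d}\;\Sigma^{1/2}B$.

The following theorem is our main result. It is proved in Appendix B.

**Theorem 1 (Optimal Rounding from a Lift).** Let the convex body $K\subset\mathbb R^d$ be given by a lift of size $m$ and aspect ratio $L$, and let $\varepsilon\in(0,1]$. LiftRound is deterministic and runs in time $\mathrm{poly}(m,\log(L/\varepsilon))$.

(a) If $K$ is symmetric and $\theta=0$, it returns a $\sqrt{(1+\varepsilon)d}$-rounding.

(b) More generally, if $-K\subseteq sK$ for some $s\ge1$ and $\theta=\frac{s-1}{2s}$, it returns a $\sqrt{(1+\varepsilon)sd}$-rounding.

(c) For arbitrary $K$ and $\theta=1$, it returns a $(1+\varepsilon)d$-rounding.

**Remark.** The existence of the rounding in (b) is due to Xiong and Freund [XF26], who also show how to compute it for explicitly listed polytopes. Part (b) assumes that the origin and $s$ are given. It does not compute a point of maximal symmetry.

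**Remark.** The difference body $K-K$ is symmetric and is a projection of $P\times P$. Its volume lies between $2^d$ and $4^d$ times that of $K$, by the Brunn–Minkowski and Rogers–Shephard inequalities. Thus (a) gives deterministic upper and lower bounds on the volume of $K$ with ratio $O(d)^{d/2}$. For deterministic polynomial-time oracle algorithms, this ratio is $\Omega(d/\log d)^d$ in the worst case [BF87].

## 4 Algorithmic Applications of the Relaxation

We describe two applications. In both, the norm is the value of a semidefinite program: $\|b\|=\max_{z\in Z}\langle b,z\rangle$, where the dual unit ball $Z$ is given by a lift. Examples are sums, maxima and infimal convolutions of $\ell_1$, $\ell_2$, $\ell_\infty$, top-$k$, spectral, nuclear and transportation norms.

### 4.1 Well-conditioned Bases and Regression

For $\ell_p$ norms, Lewis weights give a weighted least squares norm that is close to the given norm on the range of $A$ [CP15]. The next theorem provides a weight matrix with this property for every lifted norm. Write $\|b\|_W=(b^TWb)^{1/2}$. The results of this section are proved in Appendix C.

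**Theorem 2 (Well-conditioned Basis for a General Norm).** Let $\|\cdot\|$ be a norm on $\mathbb R^n$ whose dual unit ball is given by a lift of size $m$ and aspect ratio $L$. Let $A\in\mathbb R^{n\times d}$ have full column rank, let $\varepsilon\in(0,1]$, and put $\kappa=\sqrt{(1+\varepsilon)d}$. In deterministic time $\mathrm{poly}(m,\log(L/\varepsilon))$ one can compute $W\succeq0$ such that
$$\|b\|_W\le\|b\|\quad\text{for all }b\in\mathbb R^n,\qquad \|Ax\|\le\kappa\|Ax\|_W\quad\text{for all }x\in\mathbb R^d.\tag{4}$$
Consequently:

(a) If $R$ is a $d\times d$ matrix with $R^TR=A^TWA$, then the basis $U=AR^{-1}$ satisfies $\|x\|_2\le\|Ux\|\le\kappa\|x\|_2$ for all $x$.

(b) The matrix $H=A(A^TWA)^{-1}A^TW$ is a projection onto the range of $A$, with operator norm at most $\kappa$.

(c) For every $b$, the weighted least squares solution $\hat x=(A^TWA)^{-1}A^TWb$ satisfies $\|A\hat x-b\|\le(1+\kappa)\min_x\|Ax-b\|$.

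**Remark.** Part (b) is an algorithmic form of the theorem of Kadec and Snobar [KS71], which states that every $d$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt d$.

For some norms, an approximate lift can be built from an oracle. We use a dyadic discretization of the kind found in [ANN+17].

**Corollary 1.** Let $\|\cdot\|$ be a norm on $\mathbb R^n$ that is invariant under permutations and sign changes of the coordinates, and that is given by a subgradient oracle. Then the conclusions of Theorem 2 can be achieved with $\kappa=10\sqrt d$ in deterministic time $\mathrm{poly}(n)$.

**Remark.** Song *et al.* [SWY+19] give a much faster sketching algorithm for these norms. Its approximation factor is $\sqrt d\cdot\mathrm{polylog}(n)$ times a parameter of the norm that can be polynomially large in $n$.

### 4.2 Approximation by Polynomials

Barvinok [Bar03] showed that every norm on $\mathbb R^d$ is within a factor $\binom{d+k-1}{k}^{1/(2k)}$ of the $2k$-th root of a sum of squares. This factor is at most $\sqrt{e(1+d/k)}$. Higher levels of the relaxation find such a polynomial.

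**Theorem 3 (Polynomial Norms).** Let the symmetric body $K\subset\mathbb R^d$ be given by a lift of size $m$ and aspect ratio $L$. Let $k\ge1$ and $\varepsilon\in(0,1]$. In deterministic time $\mathrm{poly}(m,d^k,\log(L/\varepsilon))$ one can compute a sum of squares $f$ of forms of degree $k$ such that
$$f(u)\le h_K(u)^{2k}\le(1+\varepsilon)\binom{d+k-1}{k}f(u)\qquad\text{for all }u .$$

## 5 Extension to Bodies Given by an Oracle

With only an oracle, we cannot enforce (3) for all squares. We can enforce $\Lambda[\pi x]\in\Lambda[\pi]K$ for a finite list of nonnegative polynomials $\pi$, which we call *tests*. We need a list such that, for every unit vector $u$, some nonnegative combination of tests behaves like $(1+\langle u,x\rangle/2)^k$. Reweighting an isotropic distribution on the unit sphere by this polynomial moves its mean by about $k/d$ in direction $u$, as long as $k\le\sqrt d$.

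Reweightings of degree about $\sqrt d$ were used by Barak, Kothari and Steurer [BKS17] to find rank-one matrices in subspaces. Using all polynomials of degree $k$ would cost $d^{\Theta(k)}$ time, which misses the optimal exponent by a logarithmic factor. We avoid this loss with derandomized squaring [RV05]. The use of expander mixing inside a moment relaxation is in the spirit of [AJQ+20].

### 5.1 Construction of the Tests

Fix an integer $1\le k\le d$, and set
$$J=\lfloor\log_2(k+1)\rfloor,\qquad \Gamma=(1+d^{-1/2})^{k+1},\qquad \delta=\frac1{3000\,d^2k^5\Gamma^2},\qquad T_l=\frac{11^{2^l}}{\delta}.$$

**Variables.** Let $G$ be as in Lemma 2(a). There is one variable $y_g$ for each $g\in G$, and we put $x(y)=2\,\mathbb E_g[y_g\,g]$. By Hölder's inequality, $3^{-1/2}\le\mathbb E_g|\langle g,u\rangle|\le1$ for every unit vector $u$. Comparing support functions gives
$$B\ \subseteq\ \{x(y):y\in[-1,1]^G\}\ \subseteq\ 2B.\tag{5}$$

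**Levels.** Let $V_0=G\times\{\pm1\}$ and $p_{(g,\pm1)}=(1\pm y_g)/2$. For $0\le l<J$, let $V_{l+1}$ be the set of directed edges of a $T_l^{-4}$-expander on $V_l$, and let $p_{(v,w)}=p_vp_w$. Parallel edges count as distinct elements.

**Tests.** Let $\Pi$ be the set of all products of polynomials $p_w$ with at most five factors from each of $V_0,\dots,V_J$. Repeated factors and the empty product are allowed.

For symmetric $K\subseteq B$, consider moment functionals on the monomials that occur in products of three tests. Let $\mathcal G(K)$ consist of those that satisfy, for all $\pi\in\Pi$:

- (G1) $\Lambda[\pi f^2]\ge0$ for all $f$ in the span of $\Pi$;
- (G2) $\Lambda[\pi p_w^2]\le\Lambda[\pi]$ for all $w\in V_0\cup\dots\cup V_J$;
- (G3) $\Lambda[\pi x]\in\Lambda[\pi]\cdot K$;
- (G4) $\Lambda[\|x\|_2^2]\le1$.

The next lemma takes the place of Lemma 3(b). It is proved in Appendix D.

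**Lemma 4 (Inner Radius).** Let $\Lambda\in\mathcal G(K)$, let $u$ be a unit vector, and let $\sigma=\frac12\Lambda[\langle u,x\rangle^2]^{1/2}$. If $\sigma\le d^{-1/2}$, then
$$h_K(u)\ge2\sigma\tanh(k\sigma)-\frac1{10d^2}.$$

### 5.2 Rounding in Subexponential Time

The tests are built for the unit ball, so the algorithm changes coordinates repeatedly.

> **OracleRound**$(K,\mathcal E_0,k)$:
>
> 1. Set $\mathcal E=\mathcal E_0$ and $\eta=1/(300d^3)$.
> 2. Change coordinates so that $\mathcal E=B$. Apply Lemma 1 to $\mathcal G(K)$ and $M(\Lambda)=\Lambda[xx^T]$, and let $\Sigma$ be the resulting matrix.
> 3. If $\det((1+\eta)d\,\Sigma)\le1-\eta$, replace $\mathcal E$ by $\sqrt{(1+\eta)d}\;\Sigma^{1/2}B$ and go to step 2.
> 4. Otherwise return $\mathcal E$, in the original coordinates.

As in [CDM+13], we assume that an initial rounding is given. The following theorem is proved in Appendix E.

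**Theorem 4 (Rounding from an Oracle).** Let a symmetric convex body $K\subset\mathbb R^d$ be given by a separation oracle and an ellipsoid $\mathcal E_0$ centered at the origin with $\mathcal E_0/L\subseteq K\subseteq\mathcal E_0$. For $1\le k\le d$, OracleRound deterministically finds a $\kappa$-rounding with
$$\kappa=\Big(1+\frac1d\Big)\sqrt d\,\coth\frac{k}{2\sqrt d}\ \le\ \Big(1+\frac1d\Big)\Big(\sqrt d+\frac{2d}{k}\Big).$$
Its running time is $2^{O(k)}\,d^{O(\log^2(2k))}\,\mathrm{poly}(\log 2L)$.

For fixed $\varepsilon\in(0,1)$ and large $d$, the choice $k=\lceil\sqrt d\ln(5/\varepsilon)\rceil$ gives a $(1+\varepsilon)\sqrt d$-rounding in time $2^{O(\sqrt d)}\mathrm{poly}(\log 2L)$.

The matching lower bound is the usual argument of hiding a spike in a ball [BGK+01]. Eisenbrand *et al.* [ERRS26] prove a similar bound for containment problems. We claim no novelty for it, and include a proof in Appendix F for completeness.

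**Proposition 1.** Suppose that a randomized algorithm makes at most $N$ oracle calls and, for every symmetric body with $L\le d$, finds a $\kappa$-rounding with probability at least $2/3$. Then $\kappa\ge d/(2\ln(16N))$.

**Remark.** Suppose that $\log L$ is polynomial in $d$, and let $T\ge d^{C(\log\log d)^2}$ for a large constant $C$. Theorem 4, Proposition 1 and the example of the cube show that the best factor achievable in time $T$ is $\Theta(\sqrt d+d/\log T)$, with or without randomness. Proposition 1 also shows that the lift in Theorem 1(a) cannot be replaced by an oracle.

## 6 Conclusion

The difficulty of attaining John's bound depends on how the body is presented. Any linear or semidefinite lift gives a polynomial-time algorithm, and with it a well-conditioned basis of worst-case optimal quality. For a symmetric body given by a separation oracle, the running time is $2^{\Theta(\sqrt d)}$.

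Our results have two limitations. First, the polynomials in our running times have high degree, and we have not studied bit complexity or practical performance. It would be valuable to match, for general norms, the nearly linear time that [CDM+13] achieves for tall $\ell_p$ problems. Second, Theorem 4 reaches the factor $O(d/\log d)$ only in slightly superpolynomial time, so it does not determine the best factor for polynomial-time oracle algorithms.

## Appendix A. Proof of Lemma 1 (Determinant Maximization)

**The set $\mathcal F$ contains a ball.** Let $a\in\mathbb R^{\mathcal A}$ be a unit vector and $f=\sum_\alpha a_\alpha y^\alpha$. Let $\omega$ be the difference between the maximum and the minimum of $f$ on the cube. The width of $\mathcal F$ in direction $a$ is at least $\omega$.

Let $y^0$ be the lowest corner of the cube and $h=r/p$. Newton's forward difference formula gives
$$f(y)=f(y^0)+\sum_{1\le|\beta|\le p}\Delta_h^\beta f(y^0)\prod_i\binom{(y_i-y_i^0)/h}{\beta_i}.$$
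The sum has at most $(\nu+1)^p$ terms. Each difference has absolute value at most $2^p\omega$. The coefficients of each product have $\ell_1$ norm at most $(2/h+p)^p\le(4p/r)^p$. Hence
$$1\le\|a\|_1\le\omega\,\big(8p(\nu+1)/r\big)^p .$$
By John's theorem, a convex body in $\mathbb R^N$ whose widths are all at least $\omega$ contains a ball of radius $\omega/(2N)$. So $\mathcal F$ contains a ball of radius $r'=(2N)^{-1}(8p(\nu+1)/r)^{-p}$.

**Near-maximal determinant.** Let $\Lambda^*$ maximize $\det M$ on $\mathcal F$, and put $\gamma=\eta^2/(16D)$. The set $\mathcal F'=(1-\gamma)\Lambda^*+\gamma\mathcal F$ contains a ball of radius $\gamma r'$. On this set $M\succeq(1-\gamma)M(\Lambda^*)$, so $\ln\det M$ is within $\eta^2/8$ of its maximum.

Run the central-cut ellipsoid method [GLS88], starting from the ball of radius $\sqrt N$. At a center $\Lambda$, cut as follows.

- If $\Lambda\notin\mathcal F$, use the halfspace from the oracle.
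- If $\Lambda\in\mathcal F$ and $M(\Lambda)v=0$ for some $v\ne0$, keep $\{\Lambda':v^TM(\Lambda')v\ge0\}$. This contains $\mathcal F$. It is a proper halfspace because $M$ is nonsingular somewhere on $\mathcal F$.
- Otherwise keep $\{\Lambda':\operatorname{tr}(M(\Lambda)^{-1}M(\Lambda'))\ge D\}$. By the AM–GM inequality, each point of $\mathcal F$ that is removed has a smaller determinant than $\Lambda$. If the trace does not depend on $\Lambda'$, return $\Lambda$.

After $O(N^2\log(N/(\gamma r')))$ steps, the ellipsoid is too small to contain $\mathcal F'$. So a cut of the third kind has removed a point of $\mathcal F'$. The best feasible center $\Lambda$ therefore maximizes $\ln\det M$ to within $\eta^2/8$.

**The trace bound.** Suppose that $\operatorname{tr}(M(\Lambda)^{-1}M(\Lambda'))=\beta D$ for some $\Lambda'\in\mathcal F$ and $\beta>1+\eta$. Put $\lambda=(1-1/\beta)/D$, and move from $\Lambda$ to $(\Lambda+\lambda\Lambda')/(1+\lambda)$. Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, this increases $\ln\det M$ by at least
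$$\ln(1+\lambda\beta D)-\lambda D=\ln\beta-1+\frac1\beta=\int_0^{\beta-1}\frac{t\,dt}{(1+t)^2}>\frac{\eta^2}8 .$$
This is a contradiction. $\square$

## Appendix B. Proof of Theorem 1 (Optimal Rounding from a Lift)

**Running Time.** The set $P$ contains a cube of side $1/(L\sqrt m)$, and $\mathcal F_1$ contains the corresponding evaluations by Lemma 3(a). The first condition in (2) gives $S\succeq cc^T$, so $M\succeq0$ on $\mathcal F_1$. The average over the uniform distribution on $P$ belongs to $\mathcal F_1$ and makes $M$ nonsingular. Thus Lemma 1 applies with $D=d+1$, $p=3$ and $N=O(md^2)$. Since $d\le m$, the time bound follows.

**Outer inclusion.** Let $x\in K$, and let $\Lambda'$ be the evaluation at a preimage of $x$ in $P$. Block inversion of $M(\Lambda)$ gives
$$\operatorname{tr}\big(M(\Lambda)^{-1}M(\Lambda')\big)=1+(x-\theta c)^T\Sigma^{-1}(x-\theta c)+\theta(1-\theta)\,c^T\Sigma^{-1}c .$$
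The left side is at most $(1+\varepsilon/2)(d+1)\le1+(1+\varepsilon)d$. Hence
$$K\subseteq\theta c+\sqrt{(1+\varepsilon)d}\;\Sigma^{1/2}B.\tag{6}$$

**Inner inclusion.** Fix $u\ne0$, and write $a=h_K(u)$ and $c_u=\langle u,c\rangle$. For any $b\ge h_K(-u)$, Lemma 3(b) with $q=1$ gives
$$u^TSu\le ab+(a-b)c_u.\tag{7}$$

In case (b), we may take $b=sa$. Since $2s\theta=s-1$,
$$u^T\Sigma u\le u^TSu\le sa^2-(s-1)ac_u\le s(a-\theta c_u)^2 .$$
The body $K$ contains $c$ and $-c/s$, and hence $\theta c$. So $a-\theta c_u\ge0$, and therefore $h_K(u)\ge\theta c_u+(u^T\Sigma u/s)^{1/2}$. As this holds for all $u$, we have $\theta c+s^{-1/2}\Sigma^{1/2}B\subseteq K$. Together with (6), this proves (b). Part (a) is the case $s=1$.

In case (c), take $b=h_K(-u)$. Subtracting $c_u^2$ from (7) gives
$$u^T\Sigma u\le(a-c_u)(b+c_u).$$
Both factors are nonnegative because $c\in K$. By (6), $b+c_u\le((1+\varepsilon)d\,u^T\Sigma u)^{1/2}$. Therefore $a-c_u\ge(u^T\Sigma u/((1+\varepsilon)d))^{1/2}$ for all $u$, which means that $c+((1+\varepsilon)d)^{-1/2}\Sigma^{1/2}B\subseteq K$. Together with (6), this proves (c). $\square$

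## Appendix C. Proofs of the Applications

### C.1 Proof of Theorem 2 (Well-conditioned Basis for a General Norm)

Form $\mathcal F_1$ for the dual unit ball $Z\subset\mathbb R^n$, and write $z$ for a point of $Z$. Apply Lemma 1 with $M(\Lambda)=A^T\Lambda[zz^T]A$ and $\eta=\varepsilon$. Its hypotheses hold as in Appendix B. Let $W=\Lambda[zz^T]$.

Lemma 3(b) gives $b^TWb\le h_Z(b)^2=\|b\|^2$. Lemma 1, applied to evaluations, gives $z^TA(A^TWA)^{-1}A^Tz\le\kappa^2$ for all $z\in Z$. By the Cauchy–Schwarz inequality, $\langle z,Ax\rangle\le\kappa\|Ax\|_W$. Maximizing over $z$ proves (4).

Part (a) follows because $\|Ux\|_W=\|x\|_2$. The matrix $H$ is a projection onto the range of $A$ that is orthogonal with respect to $W$. Hence
$$\|Hb\|\le\kappa\|Hb\|_W\le\kappa\|b\|_W\le\kappa\|b\|,$$
which is (b). For (c), note that $A\hat x-b=(H-I)(b-Ax)$ for every $x$. $\square$

### C.2 Proof of Corollary 1

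The norm is monotone in the absolute values of the coordinates. Divide $\{1,\dots,n\}$ into the dyadic blocks $[2^j,2^{j+1})$. Let $\mathcal V$ be the set of nonincreasing vectors $v$ with $v_1=1$ that are constant on blocks, and whose entries are zero or powers of two in $[1/(2n),1]$. Such a vector is a monotone sequence of $\log_2n+O(1)$ values chosen from $\log_2n+O(1)$ possibilities, so $|\mathcal V|=O(n^2)$.

For $v\in\mathcal V$, let $w_v$ be the entrywise absolute value of a subgradient at $v$. It lies in the dual unit ball, and $\langle w_v,v\rangle=\|v\|$. Let $Z'$ be the convex hull of all signed permutations of the vectors $w_v$. Then $h_{Z'}(b)\le\|b\|$ for all $b$.

We claim that $h_{Z'}(b)\ge\|b\|/9$. We may assume that $1=b_1\ge\dots\ge b_n\ge0$. Let $v'$ be obtained from $b$ by replacing each entry with the minimum of its block. Since $b_{2i},b_{2i+1}\le v'_i$,
$$\|b\|\le\|e_1\|+2\|v'\|\le3\|v'\| .$$
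Now set the entries of $v'$ below $1/n$ to zero, and round the others down to powers of two. The result $v\in\mathcal V$ satisfies $v\le b$ and $\|v'\|\le2\|v\|+\|\mathbf 1/n\|\le3\|v\|$. Hence $h_{Z'}(b)\ge\langle w_v,b\rangle\ge\|v\|\ge\|b\|/9$.

By Birkhoff's theorem, $Z'$ is the set of vectors $\sum_v(Y_v^+-Y_v^-)w_v$ subject to the following constraints: the $n\times n$ matrices $Y_v^\pm$ are nonnegative, the row and column sums of $Y_v^++Y_v^-$ are at most $t_v$, and $\sum_vt_v\le1$. After rescaling, this is a lift of size and aspect ratio $\mathrm{poly}(n)$. Theorem 2 for the norm $h_{Z'}$, with $\varepsilon=1/5$, gives (4) for the original norm with $\kappa=9\sqrt{6d/5}\le10\sqrt d$. $\square$

### C.3 Proof of Theorem 3 (Polynomial Norms)

Let $\bar v(x)$ list the $D=\binom{d+k-1}k$ monomials of degree exactly $k$. Write $\langle u,x\rangle^k=\langle\phi(u),\bar v(x)\rangle$, where the entries of $\phi$ are forms of degree $k$. Apply Lemma 1 to $\mathcal F_k$ and $M(\Lambda)=\Lambda[\bar v\bar v^T]$ with $\eta=\varepsilon$. Its hypotheses hold as in Appendix B. Define
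$$f(u)=\Lambda[\langle u,x\rangle^{2k}]=\phi(u)^TM(\Lambda)\phi(u),$$
which is a sum of squares.

For $x\in K$, Lemma 1 gives $\bar v(x)^TM(\Lambda)^{-1}\bar v(x)\le(1+\varepsilon)D$. By the Cauchy–Schwarz inequality, $\langle u,x\rangle^{2k}\le(1+\varepsilon)Df(u)$.

In the other direction, apply Lemma 3(b) with $a=b=h_K(u)$ and $q=t^j$. This gives $\Lambda[t^{2j+2}]\le h_K(u)^2\Lambda[t^{2j}]$ for $0\le j<k$. Hence $f(u)\le h_K(u)^{2k}$. $\square$

## Appendix D. Proof of Lemma 4 (Inner Radius)

Put $\tau=\langle u,x\rangle/2$ and $\rho=h_K(u)/2$, so that $\Lambda[\tau^2]=\sigma^2$. We may assume that $\rho\le\sigma$, since otherwise there is nothing to prove.

We first build nonnegative combinations of tests that stand in for the powers of $1+\tau$. We then compare $\Lambda$ with the uniform distribution on $\tau=\pm\sigma$. The weights below depend on $u$ and are used only in the analysis.

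**Weights.** On $V_0$, let $\lambda_{(g,\pm1)}=(1\pm\langle g,u\rangle)^2$. This is at most $4d\le T_0$. On $V_{l+1}$, let $\lambda_{(v,w)}=\min\{\lambda_v\lambda_w,T_{l+1}\}$. Define the polynomials
$$z_l=\mathbb E_{w\in V_l}[\lambda_wp_w].$$
Expanding the squares gives $z_0=1+\mathbb E_g[y_g\langle g,u\rangle]=1+\tau$.

We claim that $\mathbb E_{w\in V_l}\lambda_w^2\le11^{2^l}-1$. For $l=0$, the left side equals $1+6+\mathbb E_g\langle g,u\rangle^4\le10$. For the inductive step, apply (1) to $Y_{vw}=\lambda_v^2\lambda_w^2$ and use $\lambda_v\le T_l$:
$$\mathbb E_{(v,w)\in V_{l+1}}\lambda_v^2\lambda_w^2\le(11^{2^l}-1)^2+1\le11^{2^{l+1}}-1 .$$
Since $a-\min\{a,T\}\le a^2/T$ for $a\ge0$, the same estimate bounds the loss from truncation:
$$\mathbb E_{(v,w)\in V_{l+1}}\big[\lambda_v\lambda_w-\lambda_{(v,w)}\big]\le\delta.\tag{8}$$

**Squaring.** We show that, for $\pi\in\Pi$ and $l<J$,
$$\big|\Lambda[\pi(z_l^2-z_{l+1})]\big|\le2\delta\,\Lambda[\pi].\tag{9}$$
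The matrix $Y_{vw}=\lambda_v\lambda_w\Lambda[\pi p_vp_w]$, indexed by $V_l$, is positive semidefinite by (G1). Its diagonal entries are at most $T_l^2\Lambda[\pi]$ by (G2). Its average over all pairs is $\Lambda[\pi z_l^2]$. By (1), its average over the edges differs from this by at most $T_l^{-2}\Lambda[\pi]\le\delta\Lambda[\pi]$.

Next, (G1) with $f=1\pm p_{(v,w)}$ and (G2) give $|\Lambda[\pi p_{(v,w)}]|\le\Lambda[\pi]$. By (8), the average of $Y$ over the edges therefore differs from $\Lambda[\pi z_{l+1}]$ by at most $\delta\Lambda[\pi]$. This proves (9).

**Words.** A *word* is a product $Z=\prod_{l=0}^Jz_l^{e_l}$ with $0\le e_l\le5$ whose *weight* $\sum_le_l2^l$ is at most $k+1$. Every word is a nonnegative combination of tests. For $0\le j\le k+1$, let $Z_j$ be the word whose exponents are the binary digits of $j$, and let $\mu_j=\Lambda[Z_j]$. Let $\Omega$ be the largest value of $\Lambda$ on a word, and put $\xi=2k\delta\Omega$.

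We claim that every word $Z$ of weight $j$ satisfies
$$|\Lambda[Z]-\mu_j|\le\xi.\tag{10}$$
If $Z$ has an exponent $e_l\ge2$, take the largest such $l$. Then $l<J$, because $2^{J+1}>k+1$. Replace $z_l^2$ by $z_{l+1}$. The result is a word of the same weight with one factor fewer. The untouched factors also form a word, so by (9) the value of $\Lambda$ changes by at most $2\delta\Omega$. After at most $k$ such steps we reach $Z_j$, which proves (10).

By (G3), $\Lambda[Z_j\tau]\le\rho\mu_j$. For $j\le k$, the product $Z_jz_0$ is a word of weight $j+1$, and so
$$\mu_{j+1}\le(1+\rho)\mu_j+\xi.\tag{11}$$
Since $\mu_0=1$ and $\rho\le d^{-1/2}$, it follows that $\mu_j\le\Gamma(1+(k+1)\xi)$ for all $j\le k+1$. By (10) and the choice of $\delta$,
$$\Omega\le\Gamma+(k+2)\Gamma\xi\le\Gamma+\Omega/2 .$$
Hence $\Omega\le2\Gamma$ and $\xi\le4k\Gamma\delta$.

**Comparison with two points.** Define a linear functional $\mu$ on univariate polynomials of degree at most $k+1$ by $\mu[z^j]=\mu_j$. Let $\alpha=1+\sigma$ and $\beta=1-\sigma>0$, and put
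$$Q(z)=(z-\alpha)^2(z-\beta)^2 .$$
The coefficients of $Q$ have $\ell_1$ norm at most $16$, and $Q(z_0)=(\tau^2-\sigma^2)^2$. For $j\le k-3$ and $i\le4$, the product $Z_jz_0^i$ is a word. So (10) and (G1) give
$$\mu[z^jQ]\ge\Lambda[Z_j(\tau^2-\sigma^2)^2]-16\xi\ge-16\xi.\tag{12}$$

Divide with remainder:
$$z^k(z-1-\rho)=Q(z)\sum_{j=0}^{k-3}c_jz^j+r(z),\qquad\deg r\le\min\{3,k+1\}.$$
The sum is empty if $k<3$. The quotient is the polynomial part of the expansion at infinity of
$$\frac{z^k}{(z-\alpha)(z-\beta)^2}+\frac{(\sigma-\rho)\,z^k}{(z-\alpha)^2(z-\beta)^2}.$$
Since $\rho\le\sigma$, all $c_j$ are nonnegative. Expanding the geometric series gives
$$c_{k-3-i}\le\Big(\tbinom{i+2}2+\tbinom{i+2}3\Big)\alpha^i\le k^3\Gamma .$$
Thus $\sum_jc_j\le k^4\Gamma$, and the coefficients of $r$ have $\ell_1$ norm at most $3+16k^4\Gamma$.

By (11) with $j=k$ and by (12), $\mu[r]\le\xi(1+16k^4\Gamma)$. Applying (10) to the powers of $z_0$ now gives
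$$\Lambda[r(1+\tau)]\le36k^4\Gamma\xi\le144k^5\Gamma^2\delta\le\frac1{20d^2}.$$
Because $K$ is symmetric, the vector $-u$ has the same $\rho$ and $\sigma$, and hence the same $r$. So the same bound holds for $\Lambda[r(1-\tau)]$.

The polynomial $r(1+\tau)+r(1-\tau)$ is even and has degree at most $3$, so it is affine in $\tau^2$. Since $\Lambda[\tau^2]=\sigma^2$, its value under $\Lambda$ is $r(\alpha)+r(\beta)$. As $Q$ vanishes at $\alpha$ and $\beta$, we obtain
$$\alpha^k(\sigma-\rho)-\beta^k(\sigma+\rho)\le\frac1{10d^2}.$$
Finally, $\alpha^k+\beta^k\ge2$ and $\alpha/\beta\ge e^{2\sigma}$. Therefore
$$\rho\ge\sigma\,\frac{\alpha^k-\beta^k}{\alpha^k+\beta^k}-\frac1{20d^2}\ge\sigma\tanh(k\sigma)-\frac1{20d^2}.\qquad\square$$

## Appendix E. Proof of Theorem 4 (Rounding from an Oracle)

**Invariant.** We show by induction that $K\subseteq\mathcal E$ and $\operatorname{vol}\mathcal E\le\operatorname{vol}\mathcal E_0$. Work in the coordinates of step 2. The ellipsoid $\mathcal E_0/L\subseteq K$ has semi-axes of length at most $1$, and their product is at least $L^{-d}$. Hence $L^{-d}B\subseteq K$.

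The evaluation at any $y\in[-1,1]^G$ with $x(y)\in K$ satisfies (G1)–(G4). By (5), these points $y$ include a cube of side $L^{-d}$, and every point of $K$ has the form $x(y)$ for such a $y$. So Lemma 1 applies, and it gives $x^T\Sigma^{-1}x\le(1+\eta)d$ for all $x\in K$.

The ellipsoid in step 3 therefore contains $K$. Each replacement multiplies the volume by at most $\sqrt{1-\eta}$, so there are $O(d^4\log 2L)$ iterations.

**Rounding factor.** At termination, let $a_1,\dots,a_d$ be the eigenvalues of $d\Sigma$. Their sum is at most $d$ by (G4). The stopping rule gives $\sum_i\ln a_i\ge-3d\eta$. Using $\ln a\le2(\sqrt a-1)$, we get
$$\sum_i(\sqrt{a_i}-1)^2\le\sum_i(a_i-1-\ln a_i)\le3d\eta=\frac1{100d^2}.$$
So for every unit vector $u$, the number $\sigma$ in Lemma 4 satisfies $|2\sqrt d\,\sigma-1|\le1/(10d)$.

Let $h_0=d^{-1/2}\tanh(k/(2\sqrt d))$, and note that $h_0\ge1/(3d)$. Lemma 4 and the concavity of $\tanh$ give
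$$h_K(u)\ge\Big(1-\frac1{10d}\Big)^2h_0-\frac1{10d^2}\ge\Big(1-\frac1{2d}\Big)h_0\ge\frac1\kappa .$$
Thus $B/\kappa\subseteq K\subseteq B$. The second bound on $\kappa$ follows from $\coth t\le1+1/t$.

**Running Time.** We have $\log(1/\delta)=O(\log d+k/\sqrt d)$. By Lemma 2,
$$\log|V_l|=O\big(2^l+(l+1)\log(1/\delta)\big).$$
Summing over the levels and using $(J+1)^2=O(\sqrt d)$, we obtain
$$\log|\Pi|=O\big(k+\log^2(2k)\log d\big).$$
A product of three tests is a product of at most $30(k+1)$ factors $(1\pm y_g)/2$. So there are at most $|\Pi|^32^{30(k+1)}$ monomials, each of degree $O(k)$.

It remains to separate over $\mathcal G(K)$. Condition (G1) consists of $|\Pi|$ matrix inequalities of order $|\Pi|$, and (G2) and (G4) are linear. For (G3), first check the implied constraint $\|\Lambda[\pi x]\|_2\le\Lambda[\pi]$, which settles the case $\Lambda[\pi]=0$. If $\Lambda[\pi]>0$, query the oracle at $z=\Lambda[\pi x]/\Lambda[\pi]$. A returned vector $w$ yields the valid cut $\Lambda'[\pi\langle w,x-z\rangle]\le0$, which passes through $\Lambda$. The time bound now follows from Lemma 1. $\square$

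## Appendix F. Proof of Proposition 1

Let $\theta^2=2\ln(16N)/d$. We may assume that $\theta<1$. For a uniformly random orthonormal pair $(u,v)$, let
$$K=\operatorname{conv}\Big(\{x\in B:|\langle u,x\rangle|\le\theta\}\cup\{\pm v/\theta\}\Big).$$
Then $\theta B\subseteq K\subseteq B/\theta$, so we may give the algorithm $\mathcal E_0=B/\theta$ and $L=\theta^{-2}\le d$. Also $h_K(u)=\theta$ and $h_K(v)=1/\theta$.

The oracle for $B$ accepts $z$ if $\|z\|_2\le1$, and otherwise returns $w=z$. Let the oracle for $K$ give the same answer whenever it is valid for $K$. Acceptance is valid if $|\langle u,z\rangle|\le\theta$. The other answer is valid if $|\langle v,z\rangle|\le\theta\|z\|_2$.

Fix the random choices of the algorithm, and let $\mathcal E$ be its output ellipsoid when it is run with the oracle for $B$. By the spherical cap bound, each answer in this run is invalid for $K$ with probability at most $2e^{-d\theta^2/2}$. So with probability at least $7/8$, the run on $K$ is identical.

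If a translate of $\mathcal E$ is a $\kappa$-rounding of $K$, comparing widths gives $h_{\mathcal E}(u)\le\kappa\theta$ and $h_{\mathcal E}(v)\ge1/\theta$. For $\kappa<\theta^{-2}$, this forces $h_{\mathcal E}(u)<h_{\mathcal E}(v)$. That event has probability at most $1/2$, since $u$ and $v$ are exchangeable. The success probability is therefore at most $5/8<2/3$. $\square$
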